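\documentclass[12pt,a4paper]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,allcolors=black]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\OPT}{\mathrm{OPT}}

\title{A short proof of the linear lower bound for Sybil-proof funding of public excludable goods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mazorra showed that a deterministic, anonymous, individually rational, truthful, upper semicontinuous and Sybil-proof mechanism for a public excludable good has social cost ratio $\Omega(n)$, and at least $(n+1)/2$ if it runs no deficit. We prove this theorem from the definitions, using one explicit valuation profile and two Sybil deviations. Upper semicontinuity is not needed. We also examine the second theorem of that paper, which asserts that undominated Sybil strategies never increase the social cost of the Shapley value mechanism for symmetric submodular costs. A three-agent example shows that it is false as stated. We give a short proof of a corrected version: for undominated strategies, the assertion holds apart from ties, and the harmonic bound $\mathcal H_n$ holds even with ties, provided that the cost is affine on non-empty sets or the strategies form a Nash equilibrium.
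\end{abstract}

\noindent\textbf{Keywords}: Mechanism design, Cost sharing, Sybil-proof

\section{Introduction}

Suppose that a group of people want to pay for a shared service, such as a server, from which non-payers can be excluded. Splitting the bill equally is attractive because each new user lowers the price for the others. When accounts are free, however, a participant can supply the new users herself, by bidding under several names. Two questions follow:
\begin{enumerate}
\item How much efficiency is lost by a mechanism that makes such Sybil strategies unprofitable?
\item How much is lost by splitting the bill equally and tolerating them?
\end{enumerate}

Mazorra \cite[Theorem 3.6]{M} answered the first question for deterministic, anonymous, individually rational, truthful and upper semicontinuous mechanisms: the social cost can exceed the optimum by a factor linear in the number of agents. That proof starts with a lemma on deleting losing bids. It then defines a sequence of critical bids by recursive suprema, compares the terms of this sequence, and adds them up. Both the lemma and the comparison invoke upper semicontinuity.

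Our main purpose is to prove the theorem without the deletion lemma or the sequence. If the cost is $1$ and there is no deficit, we show directly that every such mechanism serves nobody at
\[
(1-\varepsilon,\ \tfrac12-\varepsilon,\ \dots,\ \tfrac12-\varepsilon).
\]
Deficits only change the scale of this profile. The reason is that a lone agent can submit an entire bid vector, so Sybil-proofness itself puts a floor under the revenue.

The contributions are as follows.
\begin{itemize}
\item Theorem \ref{thm:lower} gives both the $\Omega(n)$ and the $(n+1)/2$ bound of \cite{M}, under the same hypotheses except that upper semicontinuity is dropped. The proof uses no auxiliary result, not even Myerson's lemma.
\item The answer to the second question in \cite[Theorem 4.4]{M} cannot be proved as stated. Proposition \ref{prop:counter} gives counterexamples.
\item Theorem \ref{thm:shapley} proves a corrected version, with a proviso on ties, for undominated strategies. It covers costs that are affine on non-empty sets, including the public excludable good, and it covers all monotone symmetric submodular costs at Nash equilibria.
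\end{itemize}

\subsection{Organization of the paper}
Section \ref{sec:prelim} fixes the notation. Section \ref{sec:lower} defines Sybil-proofness and contains the whole proof of the lower bound. Section \ref{sec:shapley}, on which that proof does not depend, treats the Shapley value mechanism. Section \ref{sec:conclusion} concludes.

\subsection{Related work}
Truthful budget-balanced cost sharing, including the Shapley value mechanism, was studied by Moulin and Shenker \cite{MS}. Roughgarden and Sundararajan \cite{RS} proved its $\mathcal H_n$ guarantee for social cost, and Dobzinski, Mehta, Roughgarden and Sundararajan \cite{DMRS} proved matching lower bounds.

False-name bids were analysed for combinatorial auctions by Yokoo, Sakurai and Matsubara \cite{YSM}. Todo, Iwasaki and Yokoo \cite{TIY} related false-name-proofness to revenue monotonicity, and our revenue floor is an elementary observation in that spirit. Mazorra and Della Penna \cite{MD} developed a general model of Sybil strategies and applied it to cost sharing. Pan, Mazorra, Schlegel and Mamageishvili \cite{PMSM} use profiles with one high bid and many equal low bids to study Sybil-proof allocation of a private good.

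The closest work is \cite{M}, which contains the only earlier proof of the lower bound in this generality that we know of. We take from it the deviation in which an agent submits her bid twice (Proposition 3.5 there). The profile displayed above also appears there, as the worst case of one particular mechanism (Proposition 3.3). The two modifications of a strategy in our Lemma \ref{lem:undominated} are adapted from its Proposition 4.3.

\section{Preliminaries}\label{sec:prelim}

\subsection{Mechanisms}
A deterministic \emph{mechanism} takes a vector $b$ of non-negative bids, of any finite length. It gives each bidder $j$ an allocation $x_j(b)\in\{0,1\}$ and a payment $p_j(b)\ge0$. Bidder $j$ is \emph{served} if $x_j(b)=1$. If her value is $v_j\geq 0$, her utility is $v_jx_j(b)-p_j(b)$. We use the following properties.
\begin{itemize}
\item \emph{Individual rationality}: $p_j(b)\le b_jx_j(b)$.
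\item \emph{Anonymity}: permuting the bids permutes the allocations and payments. As in \cite{M}, the term also includes consistency: an appended zero bid is not served, pays nothing and affects nobody else.
\item \emph{Truthfulness}: whatever the other bids are, no bid gives a bidder more utility than her true value does.
\end{itemize}

\subsection{Public excludable goods}
Serving a set $S\subseteq[n]=\{1,\dots,n\}$ of agents costs $C(S)$. A \emph{public excludable good} has $C(\emptyset)=0$ and $C(S)=1$ for $S\ne\emptyset$. A mechanism has \emph{no deficit} if its total payment always covers the cost of the set it serves. The \emph{social cost} of $S$ and the optimum are
\[
\pi(S)=C(S)+\sum_{i\notin S}v_i,\qquad \OPT=\min_{S\subseteq[n]}\pi(S).
\]
The \emph{approximation ratio} $\alpha(n)$ is the least $\alpha$ such that, for all values of $n$ agents, truthful bidding gives social cost at most $\alpha\cdot\OPT$. It is $\infty$ if there is no such $\alpha$. Appending zero bids shows that $\alpha(n)\ge\alpha(1)\geq 1$.

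\section{Sybil-proofness and cost sharing}\label{sec:lower}

\subsection{Sybil strategies}
A \emph{Sybil strategy} is a finite list of bids, each submitted under a separate identity. The agent obtains her value if at least one of her identities is served, and she pays for all of them. A mechanism is \emph{Sybil-proof} if, against every list of other bids, including the empty list, no Sybil strategy gives more utility than a single truthful bid.

\subsection{Limits of Sybil-proof mechanisms}

\begin{theorem}[Social-cost lower bound]\label{thm:lower}
Every deterministic, anonymous, individually rational, truthful and Sybil-proof mechanism for a public excludable good has $\alpha(n)=\Omega(n)$. More precisely, either $\alpha(n)=\infty$ for all $n$, or
\[
\alpha(n)\ge\frac{n+1}{2\,\alpha(1)}\quad\text{for all }n,\text{ with }\alpha(1)<\infty.
\]
If the mechanism has no deficit, then $\alpha(n)\ge(n+1)/2$ for all $n$.
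\end{theorem}

\begin{proof}
We may assume $\alpha(1)<\infty$. Fix $t>0$ such that a lone bid of $t$ is not served. Any $t<1/\alpha(1)$ will do, since serving it would cost $1>\alpha(1)t$. If there is no deficit, any $t<1$ will do, since the bidder could not cover the cost.

An agent of value $t$ who is alone gets utility $0$ by bidding truthfully, and she could submit any bid vector instead. By Sybil-proofness,
\begin{equation}\label{eq:floor}
\text{whenever somebody is served, the total payment is at least }t.
\end{equation}

Choose $0<2a<w<t$, and write $a^k$ for $k$ bids equal to $a$. We claim that nobody is served at $(w,a^k)$, for any $k\ge0$. Otherwise, take the least $k$ for which somebody is. The bid $w$ pays less than $t$, so by \eqref{eq:floor} we have $k\ge1$ and some bid $a$ is served. If its bidder had value $w$, bidding $a$ would give her utility at least $w-a>0$. By truthfulness, she is therefore served when she bids $w$, and pays at most $a$. By anonymity, both bids $w$ in $(w,w,a^{k-1})$ are served and pay at most $a$. Now an agent of value $w$ facing $a^{k-1}$ gets utility at least $w-2a>0$ by bidding $w$ twice. By the minimality of $k$, she gets $0$ by bidding it once. This contradicts Sybil-proofness and proves the claim.

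At the values $(w,a^{n-1})$ the social cost is thus $w+(n-1)a$, while serving everybody costs $1$. Hence $\alpha(n)\ge w+(n-1)a$. Letting $w\to t$ and $a\to t/2$ gives $\alpha(n)\ge t(n+1)/2$. Finally let $t\to1/\alpha(1)$, or $t\to1$ if there is no deficit.
\end{proof}

As in \cite{M}, the constant in $\Omega(n)$ depends on how the mechanism treats a lone bidder. The bound $(n+1)/2$ is attained by the mechanism of \cite[Proposition 3.3]{M}.

\begin{observation}
Without deficit, the rejected profiles do not depend on the mechanism. The bound $(n+1)/2$ therefore also holds for the expected social cost of any lottery, drawn independently of the bids, over no-deficit mechanisms that satisfy the hypotheses of Theorem \ref{thm:lower}.
\end{observation}

\section{Sybil welfare invariance of the Shapley value mechanism}\label{sec:shapley}

In this section $C(S)=f(|S|)$, where $f$ is concave and non-decreasing and $f(0)=0<f(1)$. The \emph{shares} $c_k=f(k)/k$ are positive and non-increasing. Call a set $T$ of identities \emph{affordable} if each of its members bids at least $c_{|T|}$. The empty set is affordable, and so is any union of affordable sets. The \emph{Shapley value mechanism} serves the largest affordable set $T$ and charges each member the price $c_{|T|}$.

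Three facts are immediate. If $T\neq\emptyset$, it consists of all identities bidding at least the price. Raising or adding bids can only enlarge $T$. Lowering bids leaves $T$ unchanged as long as $T$ remains affordable.

A Sybil strategy is \emph{undominated} if no other strategy does at least as well against every list of opposing bids and strictly better against some list. These strategies make up what \cite{M} calls the weak dominant strategy set. Given a profile of strategies, let $R$ be the set of agents with at least one served identity. The mechanism is \emph{Sybil welfare invariant} if, for all values and all undominated strategies, $\pi(R)$ is at most the social cost under truthful bidding. Theorem 4.4 of \cite{M} asserts this for every $f$ as above. We first prove a corrected version and then give the counterexamples.

\begin{lemma}\label{lem:undominated}
Let $b=(b_1\ge b_2\ge\cdots)$ be undominated for an agent of value $v$. Whatever the opposing bids are:
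\begin{enumerate}
\item[(a)] $b$ gives non-negative utility;
\item[(b)] if $b_1<c<v$, raising $b_1$ to $c$ does not change the served set.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $z_l=\min\{b_l,v/l\}$. If $k\geq 1$ identities of $z$ are served, the price is at most $z_k\le v/k$, so $z$ never gives negative utility. Suppose that $b$ gives non-negative utility against some opposing bids. Then either none of its identities is served, or the first $k$ are served at a price at most $v/k$. In both cases the served set remains affordable under $z$, so the outcome is the same. Thus $z$ would dominate $b$ if $b$ ever gave negative utility.

(b) Let $T\subseteq T'$ be the served sets before and after the raise. If $T\ne T'$, then $T'$ was not affordable before, so it contains the raised identity and $b_1<c_{|T'|}\le c$. The agent therefore had no served identity before and has exactly one now. Her utility rises from $0$ to $v-c_{|T'|}>0$. Thus the raised strategy would dominate $b$ if $T$ and $T'$ ever differed.
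\end{proof}

Let $S$ be the largest set of agents such that $v_i>c_{|S|}$ for all $i\in S$. If no value equals a share, $S$ is the set served under truthful bidding.

\begin{theorem}\label{thm:shapley}
Suppose that all agents use undominated strategies in the Shapley value mechanism, and that one of the following holds:
\begin{enumerate}
\item[(i)] $f(k)=A+Bk$ for all integers $k\ge1$, where $A,B\ge0$;
\item[(ii)] no agent would gain by switching to a single truthful bid, as is the case at a Nash equilibrium.
\end{enumerate}
Then $\pi(R)\le\pi(S)\le\mathcal H_n\cdot\OPT$, where $\mathcal H_n=\sum_{j=1}^n1/j$.
\end{theorem}

\begin{proof}
Put $s=|S|$. Applying Lemma \ref{lem:undominated}(b) to one agent at a time, we may assume that every agent of $S$ has a bid of at least $c_s$. This changes neither the outcome nor what any agent would get by switching to a truthful bid. These $s$ bids form an affordable set, so $S\subseteq R$. If $m$ identities are served, the total payment is $f(m)\ge f(|R|)$. The inequality $\pi(R)\le\pi(S)$ is equivalent to
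\begin{equation}\label{eq:goal}
\sum_{i\in R\setminus S}v_i\ge f(|R|)-f(s).
\end{equation}

Assume (i). By Lemma \ref{lem:undominated}(a), each agent's value covers her payment. If $S=\emptyset$, summing over $R$ gives \eqref{eq:goal}. Otherwise the right side of \eqref{eq:goal} equals $B\,|R\setminus S|$, and each term on the left is at least $c_m\ge B$.

Assume (ii). A single truthful bid would give every agent utility at least $0$, and it would give each $i\in S$ at least $v_i-c_s$. The actual utilities are no smaller. Adding them, as is usual in price-of-anarchy arguments \cite{RST}, gives $\sum_{i\in R}v_i-f(m)\ge\sum_{i\in S}v_i-f(s)$, which implies \eqref{eq:goal}.

The second inequality is the standard harmonic estimate \cite{RS}, which we include for completeness. Order the agents so that $v_1\ge\dots\ge v_n$. Then $S=[s]$, and $\OPT=\pi([r])$ for some $0\le r\le n$. We have $c_s\le\min\{v_j,c_j\}$ for $j\le s$, and $v_j\le c_j$ for $j>s$ by the maximality of $S$. Hence
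\[
\pi(S)\le\sum_{j=1}^n\min\{v_j,c_j\}\le\sum_{j\le r}\frac{f(r)}j+\sum_{j>r}v_j\le\mathcal H_n\,\pi([r]).\qedhere
\]
\end{proof}

\begin{observation}
If every agent's highest bid is at least her value, the same proof works with the truthful outcome in place of $S$, ties included. Also, case (ii) only adds inequalities, so it survives taking expectations. It therefore covers mixed equilibria and common-prior Bayes--Nash equilibria in undominated strategies, when the values have finite expectation.
\end{observation}

To see why some restriction is needed, we construct undominated strategies with many identities.

\begin{lemma}\label{lem:many}
Suppose that the shares decrease strictly to $0$. If $1\le L\le m$ and $Lc_m<\min\{v,f(1)\}$, then an agent of value $v$ has an undominated strategy with exactly $L$ positive bids, all at least $c_m$.
\end{lemma}

\begin{proof}
Let $b$ consist of $L$ bids of $c_m$. Let $Z$ be the set of strategies that do at least as well as $b$ against all opposing bids, and let $z\in Z$ have $k$ positive bids.

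Against $N$ bids of $f(1)$, with $N$ large, all these $k$ bids are served. They pay $\frac{k}{N+k}f(N+k)$ in total, which is strictly increasing in $k$. Comparing with $b$ gives $k\le L$.

Against $m-L$ bids of $c_m$, the strategy $b$ gives utility $v-Lc_m>\max\{0,v-f(1)\}$. So $z$ must be served together with some opposing identity. The price is then at most $c_m$, and at least $m$ identities are served. Hence $k=L$, exactly $m$ identities are served, and all $L$ bids are at least $c_m$.

Outcomes depend only on how the bids compare with the shares. The members of $Z$ therefore have only finitely many distinct utility functions. Choose a member whose utility function is maximal in the pointwise order. It is undominated, because a strategy dominating it would also lie in $Z$.
\end{proof}

\begin{proposition}\label{prop:counter}
In the Shapley value mechanism, undominated strategies can give:
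\begin{enumerate}
\item a higher social cost than truthful bidding, for $f(k)=\min\{2k,k+1,4\}$, with three agents and no value equal to a share;
\item social cost $\Omega(n^{1/6})\cdot\OPT$ for infinitely many $n$, for $f(k)=\sqrt k$;
\item a higher social cost than truthful bidding, for the public excludable good, when a value equals a share.
\end{enumerate}
\end{proposition}

\begin{proof}
1. The shares are $2,\frac32,\frac43,1,\frac45,\dots$. Take the values $(3,3,\frac9{10})$. Truthful bidding serves the first two agents, at social cost $3+\frac9{10}$. Apply Lemma \ref{lem:many} with $m=5$ and with $L=2,2,1$ for the three agents. This gives five bids of at least $c_5$, so everybody is served. The social cost is $f(3)=4$. It is the same if identities are counted instead of agents, since $f(5)=4$.

2. For an integer $q\ge2$, take $q^4$ agents of value $2$ and $q^6$ agents of value $q^{-4}$. Put $m=q^8+q^6$, so that $c_m<q^{-4}$. Apply Lemma \ref{lem:many} with $L=q^4$ to the first group and $L=1$ to the second. This gives $m$ bids of at least $c_m$, so everybody is served, at social cost $\sqrt n\ge q^3$. Serving only the first group has social cost $2q^2$. The ratio is at least $q/2$, and $n\le2q^6$.

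3. Take the values $(\frac9{10},\frac12)$. Truthful bidding serves both agents, at social cost $1$. These truthful bids are undominated: several positive bids do worse against a large crowd, as in Lemma \ref{lem:many}, and no single bid ever does better, because the mechanism is truthful \cite{MS}. For the second agent, the bids $\frac25$ and $\frac12$ always give the same utility. Indeed, as in Lemma \ref{lem:undominated}(b), the raise can change the outcome only by taking her from unserved to served at a share in $(\frac25,\frac12]$, that is, at price $\frac12$. So the bid $\frac25$ is undominated too. At the bids $(\frac9{10},\frac25)$ nobody is served, and the social cost is $\frac75$.
\end{proof}

The first example locates the gap in the proof of \cite[Theorem 4.4]{M}. That proof uses $v_i\ge f(|R|)/|R|$ for every served agent. The price, however, is $f(m)/m$, where $m$ counts identities, and it can be smaller.

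\section{Conclusion}\label{sec:conclusion}
The linear lower bound of Theorem \ref{thm:lower} rests on two deviations: a lone agent can impersonate the whole market, and any agent can bid twice. No continuity assumption is involved. The Shapley value mechanism keeps its harmonic guarantee under undominated Sybil strategies when the cost is affine on non-empty sets or the agents are in equilibrium. For general concave costs, avoiding dominated strategies is not enough. Our argument does not settle the lower bound for randomized mechanisms that are truthful and Sybil-proof only in expectation.

\end{document}
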